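\documentclass[final,3p,times]{elsarticle}
\usepackage{mathtools,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\real}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\prob}{\mathbb{P}}
\DeclareMathOperator{\ent}{Ent}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Norm}[1]{\Bigl\lVert #1\Bigr\rVert}
\newcommand{\set}[1]{\mathsf{#1}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\tb}{t_{\rm b}}
\renewcommand{\hat}[1]{\widehat{#1}}

\begin{document}

\begin{frontmatter}

\title{Randomized Kaczmarz beyond the Monte Carlo rate in a single pass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Tail-averaged randomized Kaczmarz (TARK) solves an $n\times d$ least-squares problem one row at a time, using $\order(d)$ storage.
For a matrix with unit rows and Demmel condition number $\kappa$, its mean square error after $n$ row accesses is of order $\kappa^2/n$.
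This paper shows that the same resources are enough to square the error.
The proposed single-pass averaged randomized Kaczmarz (SPARK) method reads each row once in random order, has no step size to tune, and achieves an error of order $\kappa^4\log(n)/n^2$.
For tall problems, this rate is optimal among all single-pass algorithms with at most $d^2$ bits of memory, including the logarithm.
After $p$ passes, the optimal error is $(\kappa^2/n)^{p+1}$ up to logarithmic factors, and it stays at this level until the next pass is almost complete.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Consider the least-squares problem
\begin{equation}\label{eq:ls}
\min_{x\in\real^d}\,\norm{b-Ax}^2\quad\text{for } A\in\real^{n\times d}\text{ and } b\in\real^n\text{ with } n>d,
\end{equation}
whose solution is $x_\star=A^+b$.
When both dimensions are large, it is attractive to use a row-access method that looks at one row $(a_i^\top,b_i)$ per step and remembers only a few vectors of length $d$.
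Epperly, Goldshlager, and Webber \cite{EGW} introduced such a method that converges at the Monte Carlo rate, and they proved that no faster rate can hold uniformly in $n$.

This paper determines the best possible accuracy when the method has time to see every row.
Up to logarithmic factors, the optimal error is squared when the first pass ends, and its exponent increases by one at the end of each later pass.

Throughout, $\norm{\cdot}$ is the Euclidean or spectral norm, and $A$ has full column rank.
(For a rank-deficient matrix, the upper bounds hold after restricting all vectors to $\operatorname{range}(A^\top)$.)
The problem is multiplied by a scalar, and the parameter $\kappa$ is chosen, so that
\begin{equation}\label{eq:class}
\max_i\,\norm{a_i}\le1\qquad\text{and}\qquad n\,\norm{A^+}^2\le\kappa^2 .
\end{equation}
These conditions imply $\kappa^2\ge d$.
If the rows have unit norm, the smallest admissible $\kappa$ is the Demmel condition number $\norm{A^+}\,\norm{A}_{\rm F}$.
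The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal unless stated otherwise, and $X\lesssim Y$ means $X\le CY$.

\subsection{Tail averaging and the Monte Carlo rate}

For a matrix with unit rows, randomized Kaczmarz (RK) \cite{SV} repeatedly draws a uniformly random index $i$ and replaces $x$ by $x+(b_i-a_i^\top x)\,a_i$.
On an inconsistent problem, the iterates wander around $x_\star$ without converging.
TARK returns the average $\overline{x}_t$ of the iterates between a burn-in time $\tb$ and the final time $t$.

\begin{theorem}[TARK: Monte Carlo convergence {\cite[Thm.~2]{EGW}}]\label{thm:tark}
If $A$ has unit rows and Demmel condition number $\kappa$, then
\begin{equation*}
\E\,\norm{\overline{x}_t-x_\star}^2\le(1-\kappa^{-2})^{\tb}\,\norm{x_0-x_\star}^2
+\underbrace{\frac{2\kappa^2-1}{t-\tb}}_{\text{Monte Carlo rate}}\norm{A^+}^2\,\norm{b-Ax_\star}^2 .
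\end{equation*}
\end{theorem}

The accompanying lower bound \cite[Prop.~1]{EGW} has size $d/t$, but its proof sends $n$ to infinity.
It places no restriction on the error at $t=n$, which is the budget used in the experiments of \cite{EGW}.
Indeed, one pass and $\order(d^2)$ numbers suffice to form the normal equations.
What one pass can achieve with $\order(d)$ numbers is a different question, and several lines of research bear on it:
\begin{itemize}
\item \emph{Sampling without replacement} improves stochastic gradient descent over many passes. After one pass, the standard guarantees are still of order $1/n$ at best \cite{Shamir}, and this order cannot be improved for the constant-step iteration \cite{SS}.
\item \emph{Statistically efficient methods} match the least-squares solution to first order when the rows are independent draws from a population \cite{PJ,FGKS,LMWJ,JP}.
For a fixed population, averaged stochastic gradient descent with a tuned step size has a remainder of order $n^{-3/4}$ \cite{DMNS}, which corresponds to a square error of order $n^{-3/2}$.
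\item \emph{Variance reduction} \cite{JZ} contracts the error by a power of $\kappa^2/n$ in each cycle, and a corresponding lower bound holds for a class of oblivious first-order methods \cite{HLOY}.
A cycle spends a full pass on an exact gradient and then needs more rows to make use of it.
\item \emph{Memory lower bounds} for general algorithms are known for nearly square streaming problems \cite{DKS} and for high-accuracy regression from fresh Gaussian samples \cite{SSV,OAI}.
They do not determine the attainable error for a tall, inconsistent problem.
\end{itemize}

\subsection{Single-pass averaged randomized Kaczmarz}\label{sec:spark}

Let $(a_s^\top,b_s)$ now denote the $s$th row in a uniformly random order, and set $H=A^\top A/n$.
Over a complete pass, the vectors $(b_s-a_s^\top x_\star)\,a_s$ sum to exactly zero.
Therefore, any points $x_1,\ldots,x_n$ with average $\hat x$ satisfy
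\begin{equation}\label{eq:identity}
nH(x_\star-\hat x)=\underbrace{\sum\nolimits_{s=1}^n(b_s-a_s^\top x_s)\,a_s}_{\text{imbalance}}
+\underbrace{\sum\nolimits_{s=1}^n(a_sa_s^\top-H)(x_s-x_\star)}_{\text{fluctuation}} .
\end{equation}
This is a finite-population form of the decomposition used by Polyak and Juditsky \cite{PJ}, and it suggests how to design a better method.
If the $x_s$ are the RK iterates, the imbalance telescopes, but the fluctuation typically has size $\sqrt n$.
If the $x_s$ are running averages of the RK iterates, the fluctuation is small, but the imbalance typically has size $\sqrt n$.

\emph{Single-pass averaged randomized Kaczmarz} (SPARK) reduces both terms to size $\sqrt{\log n}$.
It uses the points $x_s=z_s+y_s$, where the anchor $z_s$ is a running average of RK iterates and the correction $y_s$ comes from a second Kaczmarz iteration
\begin{equation*}
y_{s+1}=(I-a_sa_s^\top)\,y_s+h_s .
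\end{equation*}
The forcing $h_s$ cancels the imbalance created by the anchor.
Toward the end of the pass, each new contribution to the imbalance is spread evenly over the steps that remain. A similar rule for spending a remaining budget is used in online resource allocation \cite{LY}.
See Algorithm~\ref{alg:spark}.

\begin{algorithm}[t]
\caption{Single-pass averaged randomized Kaczmarz (SPARK)}\label{alg:spark}
\begin{algorithmic}[1]
\Require Rows $(a_s^\top,b_s)$ for $s=1,\ldots,n$ in uniformly random order with $\norm{a_s}\le1$, and initial estimate $x_0$
\State Set $N=\lfloor n/4\rfloor$ and split $1,\ldots,n$ into consecutive stages $\set I_1,\set I_2,\set I_3,\set I_4$ of lengths $N,\,n-3N,\,N,\,N$
\State $w=z=x_0$ and $y=h=g=\hat x=0$
\For{$s$ in $1,\ldots,n$}
\State \textbf{if} $s$ is the first index of $\set I_3$ or $\set I_4$ \textbf{then} $y=0$, \ $h=g/N$, \ $g=0$
\State $\hat x=\hat x+(z+y)/n$
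\State $f=(b_s-a_s^\top z)\,a_s$, \ $g=g+f$
\State \textbf{if} $s\in\set I_1$ \textbf{then} $w=w+(b_s-a_s^\top w)\,a_s$, \ $z=z+(w-z)/(s+1)$
\State \textbf{if} $s\in\set I_3\cup\set I_4$ \textbf{then} $y=y-(a_s^\top y)\,a_s+h$
\State \textbf{if} $s\in\set I_4$ and $s<n$ \textbf{then} $h=h+f/(n-s)$
\EndFor
\State \Return $\hat x$
\end{algorithmic}
\end{algorithm}

SPARK keeps six vectors between steps and spends $\order(d)$ operations on each row.
It never returns to a row, and it does not need to know $\kappa$ or the size of the residual.

\begin{theorem}[Mean square error bound for SPARK]\label{thm:main}
Assume \eqref{eq:class} and $n\ge C\kappa^2\log n$. For every $b$ and $x_0$, Algorithm~\ref{alg:spark} satisfies
\begin{equation*}
\E\,\norm{A(\hat x-x_\star)}^2\le\underbrace{\frac{C\kappa^4\log n}{n^2}}_{\text{squared Monte Carlo rate}}\norm{b-Ax_0}^2 .
\end{equation*}
\end{theorem}

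The proof is given in Subsection~\ref{sec:proof}.
The left side is the expected excess value of the objective \eqref{eq:ls}.
Multiplying by $\norm{A^+}^2$ gives a bound on $\E\norm{\hat x-x_\star}^2$ that can be compared with Theorem~\ref{thm:tark}.

As with TARK, a burn-in period removes the influence of $x_0$ exponentially fast.

\begin{theorem}[SPARK with burn-in]\label{thm:burn}
Assume \eqref{eq:class} and $n\ge C\kappa^2\log n$.
Apply the update $w\leftarrow w+(b_s-a_s^\top w)\,a_s$ for the first $\tb\le n/2$ rows, starting at $x_0$, and use the result to initialize SPARK on the other rows. Then
\begin{equation*}
\E\,\norm{A(\hat x-x_\star)}^2\le
\frac{C\kappa^4\log n}{n^2}\,\mathrm e^{-\tb/(50\kappa^2)}\,\norm{A(x_0-x_\star)}^2
+\frac{C\kappa^2(\tb+\kappa^2\log n)}{n^2}\,\norm{b-Ax_\star}^2 .
\end{equation*}
\end{theorem}

The proof is given in \ref{app:extensions}.
To our knowledge, SPARK is the first single-pass method with $\order(d)$ storage whose error is of order $n^{-2}$ up to a logarithm.
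Theorem~\ref{thm:lower} below shows that its rate is optimal, and Section~\ref{sec:passes} treats any fixed number of passes.
Table~\ref{tab:comparison} summarizes the single-pass results.

\begin{table}[t]
\centering
\begin{tabular}{lll}\toprule
Method & Storage & Order of mean square error\\ \midrule
Normal equations & $\order(d^2)$ numbers & $0$\\
TARK \cite{EGW} & $\order(d)$ numbers & $\kappa^2/n$\\
Tuned averaging \cite{DMNS} & $\order(d)$ numbers & $n^{-3/2}$ for a fixed population\\ \midrule
SPARK (Theorem~\ref{thm:main}) & $\order(d)$ numbers & $\kappa^4\log(n)/n^2$\\
Every single-pass method (Theorem~\ref{thm:lower}) & $d^2$ bits & at least $\kappa^4\log(n)/n^2$\\ \bottomrule
\end{tabular}
\caption{Accuracy after $n$ row accesses. The last line is stated for $n\ge\kappa^{2+\eta}$ with any fixed $\eta>0$.}
\label{tab:comparison}
\end{table}

\section{Analysis of single-pass averaged randomized Kaczmarz}

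Subsection~\ref{sec:proof} establishes the error bound for SPARK, and Subsection~\ref{sec:optimal} presents the matching lower bound.

\subsection{Proof of main theorem}\label{sec:proof}

For later use, the analysis covers the more general system
\begin{equation}\label{eq:general}
\sum\nolimits_{i=1}^n(c_i-a_ia_i^\top x_\star)=0,
\end{equation}
where a vector $c_i\in\real^d$ arrives with each row.
SPARK applies after replacing each expression $(b_s-a_s^\top x)\,a_s$ by $c_s-a_sa_s^\top x$.
Least squares is the case $c_i=b_ia_i$. Define
\begin{equation*}
\xi_i=c_i-a_ia_i^\top x_\star,\qquad
\sigma^2=\frac1n\sum\nolimits_{i=1}^n\norm{\xi_i}^2,\qquad
\nu^2=\sigma^2+\kappa^{-2}\norm{x_0-x_\star}^2 .
\end{equation*}
Also introduce the norms $\norm v_H^2=v^\top Hv$ and $\norm v_*^2=v^\top H^{-1}v$.
Since $\kappa^{-2}I\preceq H\preceq I$,
\begin{equation*}
\kappa^{-1}\norm v\le\norm v_H\le\norm v\le\norm v_*\le\kappa\norm v\qquad\text{and}\qquad\norm{Hv}_*=\norm v_H .
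\end{equation*}

\begin{proposition}[General right-hand sides]\label{prop:general}
Assume \eqref{eq:class} and $n\ge C\kappa^2\log n$. SPARK applied to \eqref{eq:general} satisfies
$\E\,\norm{\hat x-x_\star}_H^2\lesssim\kappa^4\nu^2\log(n)/n^2$.
\end{proposition}

For least squares, $n\nu^2\le\norm{b-Ax_\star}^2+\norm{A(x_0-x_\star)}^2=\norm{b-Ax_0}^2$.
Thus Proposition~\ref{prop:general} implies Theorem~\ref{thm:main}.
Its hypotheses are in force for the rest of this subsection, which consists of two elementary observations, three lemmas, and the main calculation.

First, suppose $v_1,\ldots,v_M$ is a uniformly random ordering of $M\ge2$ fixed vectors with mean $\overline v$.
For $r\ne s$, the expected inner product of $v_r-\overline v$ and $v_s-\overline v$ is $-\E\norm{v_1-\overline v}^2/(M-1)$.
Hence, for any real weights $\alpha_s$,
\begin{equation}\label{eq:weights}
\E\,\Norm{\sum\nolimits_s\alpha_s(v_s-\overline v)}^2\le2\,\E\norm{v_1}^2\sum\nolimits_s\alpha_s^2 .
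\end{equation}

Second, let $w_s,z_s,y_s,h_s,f_s$ be the values of the variables just after line 6 in step $s$.
The matrices $I-a_sa_s^\top$ are contractions, and $\sum_i\norm{\xi_i}\le n\sigma$.
The triangle inequality therefore gives, for every row order,
\begin{equation}\label{eq:crude}
\norm{w_s-x_\star},\ \norm{z_s-x_\star}\le2n\nu,\qquad
\norm{f_s}\le3n\nu,\qquad\norm{h_s}\le3n^2\nu,\qquad\norm{y_s}\le3n^3\nu .
\end{equation}
These crude bounds will dispose of rare events.
Call a sequence $u_s$ \emph{admissible} if $u_s$ is determined by the first $s-1$ rows and $\norm{u_s}\le3n^3\nu$.

Given the first $s-1$ rows, the conditional mean of $a_sa_s^\top$ is
\begin{equation*}
H_s=\frac1{n-s+1}\sum\nolimits_{j=s}^na_ja_j^\top .
\end{equation*}

\begin{lemma}[Unread rows]\label{lem:unread}
For $s\le n-N+1$, it holds that $0\preceq H_s\preceq5H$ and
\begin{equation*}
\prob\bigl\{\norm{H^{-1/2}H_sH^{-1/2}-I}>\delta\bigr\}\le2d\,\mathrm e^{-\delta^2n/(15\kappa^2)}\qquad\text{for }0<\delta<1 .
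\end{equation*}
For $\delta_n=20\kappa\sqrt{\log(n)/n}\le1/2$, this probability is at most $n^{-20}$.
\end{lemma}

\begin{proof}
The first claim follows from $(n-s+1)H_s\preceq nH$ and $n-s+1\ge N\ge n/5$.
The second claim uses the matrix Chernoff inequality for sampling without replacement \cite[Thm.~2.2]{Tropp}, in the following form.
Draw $M$ matrices without replacement from a finite family of $d\times d$ positive semidefinite matrices with mean $I$ and norms at most $B$.
Then their average differs from $I$ by more than $\delta$ in norm with probability at most $2d\,\mathrm e^{-\delta^2M/(3B)}$.
Apply this to the matrices $H^{-1/2}a_ia_i^\top H^{-1/2}$ with $B=\kappa^2$.
\end{proof}

The next lemma controls the fluctuation in \eqref{eq:identity}.
It rests on the classical fact that the mean of an unread population is a martingale; compare \cite{Serfling}.

\begin{lemma}[Fluctuations without replacement]\label{lem:fluct}
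Let $u_1,\ldots,u_k$ be admissible, with $k\le n-N$. Define
\begin{equation*}
U=\sum\nolimits_{s=1}^ku_s,\qquad T=\sum\nolimits_{s=1}^ka_sa_s^\top u_s,\qquad V=\nu^2+\sum\nolimits_{s=1}^k\E\norm{u_s}_H^2 .
\end{equation*}
Then
\begin{subequations}
\begin{align}
\E\norm U_H^2&\lesssim\kappa^2V+\E\norm T_*^2,\label{eq:fluct-a}\\
\E\norm{T-HU}_*^2&\lesssim\kappa^2V+\frac{\kappa^2\log n}{n}\,\E\norm U_H^2.\label{eq:fluct-b}
\end{align}
\end{subequations}
\end{lemma}

\begin{proof}
Write $U_s=u_1+\cdots+u_s$.
Since $H_{s+1}=H_s-(a_sa_s^\top-H_s)/(n-s)$, summation by parts gives
\begin{equation*}
T-H_{k+1}U=\sum\nolimits_{s=1}^k(a_sa_s^\top-H_s)\,v_s\qquad\text{for }v_s=u_s+\frac{U_s}{n-s}.
\end{equation*}
The summands are martingale differences, and
\begin{equation*}
\E\norm{(a_sa_s^\top-H_s)v_s}_*^2\le\E\bigl[\norm{a_s}_*^2\,(a_s^\top v_s)^2\bigr]\le\kappa^2\E\bigl[v_s^\top H_sv_s\bigr]\le5\kappa^2\E\norm{v_s}_H^2 .
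\end{equation*}
Because $n-s\ge n/5$, the Cauchy--Schwarz inequality shows $\sum_s\norm{U_s}_H^2/(n-s)^2\le25\sum_s\norm{u_s}_H^2$. Consequently,
\begin{equation}\label{eq:martingale}
\E\norm{T-H_{k+1}U}_*^2\lesssim\kappa^2V .
\end{equation}
By Lemma~\ref{lem:unread}, with probability at least $1-n^{-20}$,
\begin{equation*}
\norm U_H\le2\norm{H_{k+1}U}_*\qquad\text{and}\qquad\norm{(H_{k+1}-H)U}_*\le\delta_n\norm U_H .
\end{equation*}
On the exceptional event, both left sides are at most $12n^4\nu$, so this event contributes $\order(\nu^2)$ to their mean squares.
Combining these estimates with \eqref{eq:martingale} proves both claims.
\end{proof}

\begin{lemma}[Forced Kaczmarz steps]\label{lem:energy}
Let $s\le n-N$, let $u_s$ be admissible, and set $u_{s+1}=(I-a_sa_s^\top)u_s+\zeta_s$.
Let $\overline\zeta_s$ be the conditional mean of $\zeta_s$ given the first $s-1$ rows. Then
\begin{equation*}
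\E\norm{u_{s+1}}^2\le\E\norm{u_s}^2-\tfrac18\E\norm{u_s}_H^2+8\E\norm{\overline\zeta_s}_*^2+3\E\norm{\zeta_s}^2+3n^6\nu^2\,\prob\{H_s\not\succeq H/2\}.
\end{equation*}
The last term is at most $\nu^2/n$.
\end{lemma}

\begin{proof}
Expand the square and use $\norm{a_s}\le1$:
\begin{align*}
\norm{u_{s+1}}^2&\le\norm{u_s}^2-(a_s^\top u_s)^2+2u_s^\top\zeta_s-2(a_s^\top u_s)(a_s^\top\zeta_s)+\norm{\zeta_s}^2\\
&\le\norm{u_s}^2-\tfrac12(a_s^\top u_s)^2+2u_s^\top\zeta_s+3\norm{\zeta_s}^2 .
\end{align*}
The conditional mean of $(a_s^\top u_s)^2$ is $u_s^\top H_su_s$, which is at least $\frac12\norm{u_s}_H^2$ when $H_s\succeq H/2$.
Otherwise, use $\frac14\norm{u_s}_H^2\le3n^6\nu^2$.
The bound $2u_s^\top\overline\zeta_s\le\frac18\norm{u_s}_H^2+8\norm{\overline\zeta_s}_*^2$ and Lemma~\ref{lem:unread} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:general}]
The lemmas require $N$ unread rows, so they do not apply directly in the last stage.
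However, the variables $z_s,y_s,h_s$ for $s\in\set I_4$ are computed without using any row from $\set I_2$.
Listing the rows in the order $\set I_1,\set I_3,\set I_4,\set I_2$ produces another uniformly random ordering. In this ordering, $z_s-x_\star$ and $y_s$ are admissible during $\set I_4$, and at least $N$ rows follow that stage.
Whenever a lemma is applied to $\set I_4$ below, it is applied in this rearranged order.
To apply Lemma~\ref{lem:fluct} to a single stage, set $u_s=0$ outside that stage.

\emph{Step 1: The anchor.}
The RK errors $u_s=w_s-x_\star$ obey $u_{s+1}=(I-a_sa_s^\top)u_s+\xi_s$. For the analysis, continue this recursion through $s=N+1$.
The $\xi_i$ sum to zero, and $\overline\xi_s$ is the average of at least $N$ of them.
Hence \eqref{eq:weights} gives
\begin{equation}\label{eq:xibar}
\E\norm{\overline\xi_s}_*^2\le2\kappa^2\sigma^2/N\le\sigma^2 .
\end{equation}
Sum the inequality in Lemma~\ref{lem:energy} and use $\norm{u_1}^2\le\kappa^2\nu^2$ to obtain
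\begin{equation}\label{eq:rk-energy}
\E\norm{u_{k+1}}^2+\sum\nolimits_{s=1}^k\E\norm{u_s}_H^2\lesssim(\kappa^2+k)\,\nu^2\qquad\text{for }k\le N+1 .
\end{equation}
For these $k$, the anchor error $e_k=z_k-x_\star$ is the average of $u_1,\ldots,u_k$.
If $k\le\kappa^2$, convexity and \eqref{eq:rk-energy} give $\E\norm{e_k}_H^2\lesssim\kappa^2\nu^2/k$.
If $k>\kappa^2$, the recursion telescopes to
\begin{equation*}
T=\sum\nolimits_{s=1}^ka_sa_s^\top u_s=u_1-u_{k+1}+\sum\nolimits_{s=1}^k\xi_s .
\end{equation*}
Then $\E\norm T_*^2\lesssim k\kappa^2\nu^2$ by \eqref{eq:weights} and \eqref{eq:rk-energy}, so \eqref{eq:fluct-a} yields $k^2\E\norm{e_k}_H^2\lesssim k\kappa^2\nu^2$.
The anchor is constant from step $N+1\ge n/4$ onward. Therefore,
\begin{equation}\label{eq:anchor}
\E\norm{e_s}_H^2\lesssim\kappa^2\nu^2/s\qquad\text{for }s=1,\ldots,n .
\end{equation}

\emph{Step 2: Fluctuation of the anchor.}
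Fix any stage $\set I_j$.
The bound \eqref{eq:anchor} gives $\sum_{s\in\set I_j}\E\norm{e_s}_H^2\lesssim\kappa^2\nu^2\log n$.
Apply Minkowski's inequality and then \eqref{eq:fluct-b}:
\begin{equation}\label{eq:anchor-fluct}
\E\,\Norm{\sum\nolimits_{s\in\set I_j}e_s}_H^2\lesssim n\kappa^2\nu^2,\qquad
\E\,\Norm{\sum\nolimits_{s\in\set I_j}(a_sa_s^\top-H)e_s}_*^2\lesssim\kappa^4\nu^2\log n .
\end{equation}

\emph{Step 3: The forcing.}
We show that
\begin{equation}\label{eq:forcing}
\E\norm{h_s}_*^2\lesssim\frac{\kappa^2\nu^2}{n-s+1}\qquad\text{for }s\in\set I_3\cup\set I_4 .
\end{equation}
During $\set I_3$, the vector $Nh_s$ is the sum over $r\in\set I_1\cup\set I_2$ of
\begin{equation*}
f_r=\xi_r-He_r-(a_ra_r^\top-H)e_r .
\end{equation*}
Thus \eqref{eq:weights}, \eqref{eq:anchor-fluct}, and $\kappa^2\log n\le n$ give $N^2\E\norm{h_s}_*^2\lesssim n\kappa^2\nu^2$, as required.

For $s\in\set I_4$, put $m=n-s+1$. Then $h_s=\sum_r\alpha_rf_r$, where $\alpha_r=1/N$ for $r\in\set I_3$ and $\alpha_r=1/(n-r)$ for $r\in\set I_4$ with $r<s$. These weights satisfy
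\begin{equation*}
\sum\nolimits_r\alpha_r^2\le3/m\qquad\text{and}\qquad\sum\nolimits_r\alpha_r\le2+\log(n/m).
\end{equation*}
Conditional on the first stage, $f_{N+1},\ldots,f_n$ is a uniformly random ordering of fixed vectors with mean $\overline f=\overline\xi_{N+1}-H_{N+1}e_{N+1}$.
The bounds $H_{N+1}\preceq5H$, \eqref{eq:xibar}, and \eqref{eq:anchor} imply
\begin{equation}\label{eq:f}
\E\norm{\overline f}_*^2\lesssim\kappa^2\nu^2/n\qquad\text{and}\qquad
\E\norm{f_r}^2\le2\sigma^2+10\E\norm{e_{N+1}}_H^2\lesssim\nu^2\quad\text{for }r>N .
\end{equation}
Now \eqref{eq:weights} yields
\begin{equation*}
\E\norm{h_s}_*^2\lesssim\kappa^2\nu^2\biggl[\frac1m+\frac{(2+\log(n/m))^2}{n}\biggr]\lesssim\frac{\kappa^2\nu^2}{m}.
\end{equation*}

\emph{Step 4: The correction.}
Fix $j\in\{3,4\}$, and let $y^{(j)}$ be the value of $y$ at the end of $\set I_j$.
The correction starts the stage at zero, and $h_s$ is determined by the preceding rows.
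Lemma~\ref{lem:energy} with $\zeta_s=\overline\zeta_s=h_s$, together with \eqref{eq:forcing}, gives
\begin{equation}\label{eq:y-energy}
\E\norm{y^{(j)}}^2+\sum\nolimits_{s\in\set I_j}\E\norm{y_s}_H^2\lesssim\kappa^2\nu^2\log n .
\end{equation}
The recursion for $y_s$ telescopes to
\begin{equation}\label{eq:y-telescope}
\sum\nolimits_{s\in\set I_j}a_sa_s^\top y_s=\sum\nolimits_{s\in\set I_j}h_s-y^{(j)} .
\end{equation}
By Minkowski's inequality, \eqref{eq:forcing}, and \eqref{eq:y-energy}, this vector has mean square $*$-norm $\order(n\kappa^2\nu^2)$.
Hence \eqref{eq:fluct-a} gives $\E\norm{\sum_{s\in\set I_j}y_s}_H^2\lesssim n\kappa^2\nu^2$, and \eqref{eq:fluct-b} gives
\begin{equation}\label{eq:y-fluct}
\E\,\Norm{\sum\nolimits_{s\in\set I_j}(a_sa_s^\top-H)y_s}_*^2\lesssim\kappa^4\nu^2\log n .
\end{equation}

\emph{Step 5: Cancellation.}
By construction, the forcing terms add up to $f_1+\cdots+f_{n-1}$.
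Since every row appears exactly once, $\sum_{s=1}^n\xi_s=0$ and so $\sum_{s=1}^nf_s=-\sum_{s=1}^na_sa_s^\top e_s$.
Combine these facts with \eqref{eq:y-telescope} and $n(\hat x-x_\star)=\sum_{s=1}^n(e_s+y_s)$ to obtain
\begin{equation*}
nH(x_\star-\hat x)=\underbrace{f_n+y^{(3)}+y^{(4)}}_{\text{imbalance}}+\underbrace{\sum\nolimits_{s=1}^n(a_sa_s^\top-H)(e_s+y_s)}_{\text{fluctuation}} .
\end{equation*}
The imbalance has mean square $*$-norm $\order(\kappa^4\nu^2\log n)$ by \eqref{eq:f} and \eqref{eq:y-energy}.
The same is true of the fluctuation by \eqref{eq:anchor-fluct} and \eqref{eq:y-fluct}.
Divide by $n^2$ to finish.
\end{proof}

\subsection{Optimal single-pass methods}\label{sec:optimal}

A lower bound at $t\ge n$ has to restrict the storage.
Define an \emph{$S$-bit method} as follows.
It reads the rows in passes, each of which visits every row once, although the last pass may be cut short.
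The orders of the passes and a random seed have any joint distribution that does not depend on $(A,b)$, and they are available to the method at no cost.
Between rows, the method keeps one of $2^S$ states.
The next state is an arbitrary measurable function of the current state, the current row, the step number, the orders, and the seed.
The output is a function of the last state, the orders, and the seed.

The \emph{worst-case error} of a method is the supremum of $\E\norm{A(\hat x-x_\star)}^2$ over all $n\times d$ problems that satisfy \eqref{eq:class} and $\norm b\le1$.

\begin{theorem}[Lower bound for a single pass]\label{thm:lower}
Assume $d\ge C\log n$, $\kappa^2\ge20d$, and $n\ge C\kappa^2\log n$.
Every single-pass method with $S\le d^2$ bits has worst-case error at least
\begin{equation*}
c\,\frac{\kappa^4}{n^2}\,\log\biggl(\frac{n}{\kappa^2\log n}\biggr).
\end{equation*}
\end{theorem}

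The proof appears in \ref{app:lower}.
In the hard problems, all rows have comparable norms, so their Demmel condition number is of order $\kappa$.
The logarithm has a simple source.
An early row must be summarized while $x_\star$ is still uncertain, and each doubling of the elapsed time adds an equal, irreversible error.

SPARK with $x_0=0$ fits this model with $S=\order(d\log n)$.
Indeed, \eqref{eq:crude} shows that all stored numbers are bounded by a power of $n$.
The updates are affine, and the argument for \eqref{eq:crude} also shows that a rounding error is amplified by at most a power of $n$.
Fixed-point storage with $\order(\log n)$ bits per entry therefore preserves the bound on the worst-case error.

Consequently, Theorems~\ref{thm:main} and \ref{thm:lower} agree up to a constant when $n\ge\kappa^{2+\eta}$ for a fixed $\eta>0$.
In this regime, raising the memory from $Cd\log n$ bits to $d^2$ bits improves the optimal error by only a constant factor.

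\section{Multiple passes}\label{sec:passes}

When the rows can be revisited, SPARK can serve as the inner solver for iterative refinement, as in variance reduction \cite{JZ}.
Each additional pass then contributes one more factor of $\kappa^2/n$.

\begin{theorem}[Error after $p$ passes]\label{thm:multi}
Assume \eqref{eq:class} and $n\ge C\kappa^2\log n$.
For every $p\ge1$, there is a method that makes exactly $p$ passes in data-independent orders, stores $\order(d)$ numbers, spends $\order(d)$ operations per row, and satisfies
\begin{equation*}
\E\,\norm{A(\hat x-x_\star)}^2\le\biggl(\frac{C\kappa^2\log n}{n}\biggr)^{p+1}\norm{b-Ax_0}^2 .
\end{equation*}
\end{theorem}

The proof appears in \ref{app:extensions}.
The rounding argument above shows that $\order(pd\log n)$ bits suffice.
The exponent $p+1$ cannot be raised, even with much more memory and most of another pass.

\begin{theorem}[Lower bound for multiple passes]\label{thm:multi-lower}
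Fix $p\ge1$ and $\beta\in(0,1]$. There are constants $c,C>0$, depending only on $p$ and $\beta$, with the following property.
If $d\ge C\log n$, $\kappa^2\ge20d$, and $n\ge C\kappa^2\log n$, then every method with $S\le d^2$ bits and at most $(p+1-\beta)\,n$ row accesses has worst-case error at least
\begin{equation*}
c\,\biggl(\frac{\kappa^2}{n}\biggr)^{p+1}.
\end{equation*}
\end{theorem}

The proof appears in \ref{app:lower}.
It covers a fixed order, a single shuffle, and a new shuffle for each pass.
It also covers any block-wise update, momentum, sketch, or preconditioner that fits in the memory.

Together, the two theorems show that the optimal convergence curve is a staircase.
For any fixed ratio $t/n\ge1$, the best worst-case error after $t$ row accesses is
\begin{equation*}
(\kappa^2/n)^{\lfloor t/n\rfloor+1}
\end{equation*}
up to logarithmic factors. The Monte Carlo rate of Theorem~\ref{thm:tark} corresponds to the initial step $t<n$.

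\section{Conclusion}

The Monte Carlo rate limits a row-access method only while a fixed fraction of the rows remains unread.
By pairing an averaged Kaczmarz iteration with a second iteration that cancels its imbalance, SPARK squares the error within a single pass and keeps the $\order(d)$ storage and cost per row of RK.
The lower bounds show that this rate, and the staircase that continues it, cannot be substantially improved without memory on the scale of the normal equations.

Some questions remain.
The constants have not been optimized, and this paper does not evaluate SPARK numerically.
For $p\ge2$, the bounds differ by logarithmic factors, and the constant in the lower bound deteriorates rapidly with $p$.
The lower bounds also leave open whether it helps to choose the row order from the data.
Finally, the balancing argument behind \eqref{eq:identity} may extend to smooth nonlinear finite sums.

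\appendix

\section{Lower bounds}\label{app:lower}

Both lower bounds use a random problem in which part of $x_\star$ approximates a product of Gaussian matrices with a Gaussian vector.
Write $\ent(X\mid Y)$ for conditional differential entropy.
We use the standard rules for entropy \cite[Ch.~8]{CT}, including the following two facts.
Conditioning on a variable with at most $2^S$ values lowers the entropy by at most $S\log2$.
Also, every estimator $\hat X(Y)$ of a vector $X\in\real^k$ obeys
\begin{equation}\label{eq:entropy-mse}
\E\norm{\hat X(Y)-X}^2\ge\frac{k}{2\pi\mathrm e}\exp\biggl(\frac2k\ent(X\mid Y)\biggr).
\end{equation}

\subsection*{A family of hard problems}

Fix $p\ge1$ and $\tau\in\{0,1\}$, and set
\begin{equation*}
D=\lfloor(d-1)/(p+1)\rfloor\qquad\text{and}\qquad m=\lceil10n/\kappa^2\rceil\le11n/\kappa^2 .
\end{equation*}
Under the hypotheses of either theorem, $D$ and $m$ exceed a large multiple of $\log n$, and $dm\le n$.
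Divide the first $(p+1)D$ coordinates into blocks $0,\ldots,p$ of size $D$, and draw $\theta\sim\mathcal N(0,I_D)$.
For each $k\in\{0,\ldots,p\}$ and $u\in\{1,\ldots,D\}$, create $m$ rows of \emph{type} $(k,u)$:
\begin{itemize}
\item A row of type $(0,u)$ contains the $u$th coordinate vector in block $0$. Its right-hand side is $\tau\theta_u$ plus an independent $\mathcal N(0,1)$ variable.
\item For $k\ge1$, a row of type $(k,u)$ contains the $u$th coordinate vector in block $k-1$ and an independent $\mathcal N(0,I_D/D)$ vector in block $k$. Its right-hand side is zero.
\end{itemize}
All unspecified entries are zero.
Fill the remaining rows with coordinate vectors for the unused coordinates, taking at least $m$ copies of each and zero right-hand sides.
Last, arrange the $n$ rows uniformly at random.

Let the $u$th entry of $v_0\in\real^D$ be the average right-hand side of the rows of type $(0,u)$.
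Let the $u$th column of $F_k\in\real^{D\times D}$ be $m^{-1/2}$ times the sum of the Gaussian vectors in the rows of type $(k,u)$.
The matrices $F_k$ have independent $\mathcal N(0,1/D)$ entries. Define
\begin{equation*}
v_k=F_kv_{k-1},\qquad\text{so that}\qquad\E\norm{v_k}^2=D(\tau+1/m).
\end{equation*}

\begin{lemma}[Reduction to a matrix product]\label{lem:reduction}
Run a method with worst-case error $\varepsilon$ on the rescaled problem $(A/\sqrt5,\ b/\sqrt{16mD})$.
There is a function $\hat v$ of its output such that
\begin{equation*}
\E\norm{\hat v-v_p}^2\le C_pD\,\Bigl[m^p\varepsilon+\frac{\tau+1/m}{m}\Bigr],
\end{equation*}
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
An $M\times D$ standard Gaussian matrix with $M\ge D$ has all singular values within $\sqrt D+r$ of $\sqrt M$, except with probability $2\mathrm e^{-r^2/2}$ \cite[Thm.~II.13]{DS}.
Let $Z_k\in\real^{mD\times D}$ collect the Gaussian vectors in block $k$.
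The singular value bound and Gaussian concentration for vector norms show that, with probability at least $1-n^{-10}$,
\begin{equation}\label{eq:good}
\max_i\norm{a_i}^2\le5,\qquad\norm b^2\le16mD,\qquad\norm{F_k}\le3,\qquad\norm{Z_k^\top Z_k/m-I}\le8/\sqrt m\quad\text{for all }k .
\end{equation}

The unused coordinates decouple from the blocks. On the blocks, the normal equations read
\begin{equation*}
(\Lambda+m^{-1/2}R)\,x_\star=(v_0,0,\ldots,0)\qquad\text{for }\Lambda=\operatorname{diag}(2I,\ldots,2I,I).
\end{equation*}
Here $R$ is symmetric and block tridiagonal, with subdiagonal blocks $F_1,\ldots,F_p$.
Its diagonal block is zero for $k=0$ and $\sqrt m\,(Z_k^\top Z_k/m-I)$ for $k\ge1$.
On the event \eqref{eq:good}, $\norm R\le14$ and hence $A^\top A\succeq(m/2)I$.
The rescaled problem then satisfies \eqref{eq:class}, and its right-hand side has norm at most one.
After undoing the scaling, the output satisfies $\E\norm{\hat x-x_\star}^2\le32D\varepsilon$ for each such problem.

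Expand $x_\star$ in the Neumann series with terms $(-m^{-1/2}\Lambda^{-1}R)^j\Lambda^{-1}(v_0,0,\ldots,0)$.
The first term that reaches block $p$ has $j=p$, and its component in that block is $(-2\sqrt m)^{-p}v_p$.
The later terms have total norm at most $2(14/\sqrt m)^{p+1}\norm{v_0}$.

Let $\hat v$ be block $p$ of $(-2\sqrt m)^p\hat x$, projected onto the ball of radius $n$.
On the event \eqref{eq:good}, $\norm{v_p}\le3^p\cdot4\sqrt D\le n$, so the projection cannot increase the error.
This event contributes at most $C_p(m^pD\varepsilon+\E\norm{v_0}^2/m)$ to the mean square error.
Since $\E\norm{v_p}^4\le C_pD^2$, the Cauchy--Schwarz inequality bounds the contribution of the complementary event by $C_pn^{-4}\le C_pD/m^2$.
\end{proof}

\subsection*{One pass}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $p=1$ and $\tau=1$. Fix the seed and the order of the pass.
Because the rows are exchangeable, we may assume they are read in the order $1,\ldots,n$.
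Set $t_j=\lfloor2^{-j}n\rfloor$, and call the steps $t_{j+1}+1,\ldots,t_j$ \emph{period} $j$, for
\begin{equation*}
1\le j\le J=\bigl\lfloor\log_2\bigl(m/(C_1\log n)\bigr)\bigr\rfloor .
\end{equation*}
If the constant $C_1$ is large enough, the Chernoff bound for sampling without replacement shows that the following holds with probability at least $1/2$.
For every $j$ and $u$, period $j$ contains at least $2^{-j-2}m$ rows of type $(1,u)$, and the first $t_j$ steps contain at most $\frac32\cdot2^{-j}m$ rows of type $(0,u)$.
Fix an arrangement of the types with these properties.

Let $F^{(j)}$ be the contribution of period $j$ to $F_1$, and let $M_j$ be the state after step $t_j$.
Condition on $b$, on the states $M_1,\ldots,M_{J+1}$, and on all rows outside the periods.
This information determines $\hat v$.
It imposes a separate constraint on each period, namely that its rows move the state from $M_{j+1}$ to $M_j$.
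Therefore the matrices $F^{(j)}$ are conditionally independent.
Moreover, the conditional mean $\overline F^{(j)}$ depends only on $M_{j+1}$, $M_j$, and the right-hand sides in period $j$.
Adding the conditional variances gives
\begin{equation}\label{eq:periods}
\E\norm{\hat v-F_1v_0}^2\ge\sum\nolimits_{j=1}^J\E\norm{(F^{(j)}-\overline F^{(j)})\,v_0}^2 .
\end{equation}

Let $\Delta_j=v_0-\E[v_0\mid b_1,\ldots,b_{t_j}]$.
This Gaussian vector has independent centered entries, and it is independent of all data in the first $t_j$ steps.
If $k$ rows of type $(0,u)$ have been read, then $\theta_u$ has conditional variance $1/(1+k)$.
Since $k\le\frac32\cdot2^{-j}m\le\frac34m$, the $u$th entry of $\Delta_j$ has variance at least
\begin{equation*}
\Bigl(\frac{m-k}{m}\Bigr)^2\frac1{1+k}\ge\frac{2^j}{40m}.
\end{equation*}
Both $F^{(j)}-\overline F^{(j)}$ and $v_0-\Delta_j$ are determined by the first $t_j$ steps.
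Hence the $j$th term in \eqref{eq:periods} is at least $\frac{2^j}{40m}\,\E\norm{F^{(j)}-\overline F^{(j)}}_{\rm F}^2$.

The matrix $F^{(j)}$ has $D^2$ independent Gaussian entries, each with variance at least $2^{-j-2}/D$.
It is independent of $(M_{j+1},b)$, and $M_j$ takes at most $2^S$ values. Thus \eqref{eq:entropy-mse} gives
\begin{equation*}
\E\norm{F^{(j)}-\overline F^{(j)}}_{\rm F}^2\ge2^{-j-2}D\cdot2^{-2S/D^2}.
\end{equation*}
Since $S\le d^2\le9D^2$, every period contributes at least $cD/m$ to \eqref{eq:periods}.

Average over the seed and arrangement, and compare with Lemma~\ref{lem:reduction}, to obtain $cJ/m\le m\varepsilon+2/m$.
When $n/(\kappa^2\log n)$ is sufficiently large, $cJ\ge4$ and $J\gtrsim\log(n/(\kappa^2\log n))$.
It follows that $\varepsilon\gtrsim J/m^2$, which proves the theorem.
\end{proof}

\subsection*{Several passes}

The next proof is a continuous version of the pointer-chasing argument of Nisan and Wigderson \cite{NW}, with the vectors $v_k$ in place of pointers.
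To accommodate different orders in different passes, it first extracts sets of rows that do not interleave, in the spirit of Alon and Maass \cite{AM}.

\begin{proof}[Proof of Theorem~\ref{thm:multi-lower}]
Take $\tau=0$. In this proof, constants may depend on $p$ and $\beta$.
Fix the seed and the orders of $p+1$ passes. Once the method has stopped, regard its state as frozen.

\emph{Step 1: Sets of rows that arrive in the wrong order.}
Put $\ell=\lfloor\beta n/(p+1)\rfloor$.
For $1\le k\le p+1$, let $\set L_k$ contain the last $k\ell$ row indices in pass $k$, and let $\set L_0$ be empty.
Cut each pass into $Q=\lceil8(p+1)^3/\beta\rceil$ intervals of length at most $2n/Q$.

Choose sets $\set B_k\subseteq\set L_{k+1}\setminus\set L_k$ successively for $k=0,\ldots,p$, so that each set lies in a single interval of each pass and no interval meets two sets.
There are at least $\ell$ candidates for $\set B_k$.
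The earlier sets occupy at most $p(p+1)$ intervals, which exclude at most $\ell/2$ candidates.
By the pigeonhole principle, we can arrange $|\set B_k|\ge\ell/(2Q^{p+1})\ge\eta n$ for a constant $\eta>0$.
The construction has two consequences:
\begin{itemize}
\item In pass $k$, for $1\le k\le p$, the interval of $\set B_k$ precedes the interval of $\set B_{k-1}$.
\item In pass $p+1$, the method stops before reading any row of $\set B_p$.
\end{itemize}

By the Chernoff bound, with probability at least $1/2$, each $\set B_k$ contains at least $m'=\lceil\eta m/2\rceil$ rows of type $(k,u)$ for every $u$.
Fix such an arrangement of types, and select exactly $m'$ of these rows for each $k$ and $u$.
Let $X_k$ denote the Gaussian data in the selected rows of $\set B_k$, and let $W$ denote all other data.
Then $W,X_0,\ldots,X_p$ are independent.
With $\alpha^2=m'/m$ and $w_k=\sqrt m\,v_k$, it holds that $\E\norm{w_k}^2=D$ and
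\begin{equation*}
w_0=\alpha g_0+(\text{function of }W),\qquad F_k=\alpha D^{-1/2}G_k+(\text{function of }W).
\end{equation*}
Here $g_0$ is a standard Gaussian vector determined by $X_0$, and $G_k$ is a standard Gaussian matrix determined by $X_k$.

\emph{Step 2: Conditional independence.}
Let $\Pi_k$ list the states at all interval boundaries up to the start of the interval of $\set B_k$ in pass $k+1$.
This list contains at most $(p+1)QS\le CD^2$ bits. Define
\begin{equation*}
\mathcal G_k=(\Pi_k,W,X_0,\ldots,X_{k-1})\qquad\text{and}\qquad\phi_k=\ent(w_k\mid\mathcal G_k).
\end{equation*}
No row of $\set B_0$ has been read when $\Pi_0$ ends, so $\phi_0=\frac D2\log(2\pi\mathrm e\alpha^2)\ge-CD$.

Fix $1\le k\le p$, and abbreviate $\mathcal G=\mathcal G_{k-1}$, $G=G_k$, and $w=w_{k-1}$.
Each interval involves at most one of $X_0,\ldots,X_p$.
Given $W$, a value of $\Pi_{k-1}$ therefore confines $(X_0,\ldots,X_p)$ to a product set.
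It follows that $X_{k-1},\ldots,X_p$ are conditionally independent given $\mathcal G$.
No row of $\set B_k$ is read between the end of $\Pi_{k-1}$ and the end of $\Pi_k$.
Thus $G$ is conditionally independent of $(\mathcal G_k,w)$ given $\mathcal G$, and
\begin{equation}\label{eq:phi}
\phi_k=D\log(\alpha/\sqrt D)+\ent(Gw\mid\mathcal G,w).
\end{equation}
Also, $G$ is independent of $(W,X_0,\ldots,X_{k-2})$, so
\begin{equation}\label{eq:entG}
\ent(G\mid\mathcal G)\ge\tfrac12D^2\log(2\pi\mathrm e)-CD^2 .
\end{equation}

\emph{Step 3: Entropy passes from one vector to the next.}
Let $q=\lfloor D/2\rfloor$.
Conditional on $\mathcal G$, draw $q$ independent copies of $w$, independently of $G$, and make them the columns of a matrix $Y$.
Since $w$ has a conditional density, $Y$ has full column rank almost surely.
Take a thin QR decomposition $Y=OR$ with $R_{ii}>0$, and complete $O$ to an orthogonal matrix $[O\ \ O_\perp]$.
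Subadditivity and a change of variables give
\begin{equation}\label{eq:copies}
q\,\ent(Gw\mid\mathcal G,w)\ge\ent(GY\mid\mathcal G,Y)=\ent(GO\mid\mathcal G,Y)+D\sum\nolimits_{i=1}^q\E\log R_{ii}.
\end{equation}
Because $\E\norm{GO_\perp}_{\rm F}^2\le D^2$, the Gaussian maximum entropy bound gives $\ent(GO_\perp\mid\mathcal G,Y)\le\frac12D^2\log(2\pi\mathrm e)$.
Together with \eqref{eq:entG} and $\ent(G\mid\mathcal G,Y)=\ent(G\mid\mathcal G)$, this shows
\begin{equation}\label{eq:entGO}
\ent(GO\mid\mathcal G,Y)\ge-CD^2 .
\end{equation}

Next, $R_{ii}$ is the norm of the $i$th column of $Y$ after applying the projector $P$ onto the orthogonal complement of the earlier columns.
This projector has rank $r\ge D/2$.
Consider the probability density on $\real^D$ given by
\begin{equation*}
\psi(y)=\frac1Z\biggl(\frac{\norm{Py}}{\sqrt D}\biggr)^{-D/4}\frac{\mathrm e^{-\norm y^2/2}}{(2\pi)^{D/2}},
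\qquad
Z=\Bigl(\frac D2\Bigr)^{D/8}\frac{\Gamma(r/2-D/8)}{\Gamma(r/2)}\le4^{D/8}.
\end{equation*}
The bound on $Z$ uses $\Gamma(x+a)\ge x^a\Gamma(x)$ for $x>0$ and $a\ge1$.
Given $\mathcal G$ and the earlier columns, the $i$th column has entropy $\phi_{k-1}$.
Entropy is at most the expectation of $-\log\psi$, and $\E\norm w^2=D$. Hence,
\begin{equation}\label{eq:gibbs}
\phi_{k-1}\le\frac D4\,\E\log\bigl(R_{ii}/\sqrt D\bigr)+2D .
\end{equation}
Combining \eqref{eq:phi}, \eqref{eq:copies}, \eqref{eq:entGO}, and \eqref{eq:gibbs} yields $\phi_k\ge4\phi_{k-1}-CD$.

\emph{Step 4: Conclusion.}
By induction, $\phi_p\ge-CD$.
The method does not read $\set B_p$ in pass $p+1$, so its output is determined by $\mathcal G_p$.
Thus \eqref{eq:entropy-mse} gives $\E\norm{\hat v-v_p}^2\ge cD/m$.
Average over the seed, the orders, and the arrangement, and compare with Lemma~\ref{lem:reduction}, to obtain $c/m\le m^p\varepsilon+m^{-2}$.
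Since $m$ is large, $\varepsilon\ge cm^{-p-1}\ge c(\kappa^2/n)^{p+1}$.
\end{proof}

\section{Proofs for burn-in and multiple passes}\label{app:extensions}

This section returns to the notation of Subsection~\ref{sec:proof}.

\begin{proof}[Proof of Theorem~\ref{thm:burn}]
Set $\gamma=\mathrm e^{-\tb/(50\kappa^2)}$.
For $s\le\tb+1$, Lemma~\ref{lem:unread} and the hypotheses on $n$ and $\tb$ give
\begin{equation*}
\prob\{H_s\not\succeq H/2\}\le2d\,\mathrm e^{-n/(60\kappa^2)}\le n^{-20}\gamma .
\end{equation*}
Let $u_s$ be the error before step $s$ of the burn-in.
By Lemma~\ref{lem:energy} and the calculation in \eqref{eq:xibar},
\begin{equation*}
\E\norm{u_{s+1}}^2\le\Bigl(1-\frac1{8\kappa^2}\Bigr)\E\norm{u_s}^2+11\sigma^2+\gamma\nu^2 .
\end{equation*}
Iterating gives $\E\norm{u_{\tb+1}}^2\lesssim\kappa^2(\sigma^2+\gamma\nu^2)$.

Let $\mathcal E$ be the event $H_{\tb+1}\succeq H/2$.
On this event, the remaining rows satisfy \eqref{eq:class} with $2\kappa^2$ in place of $\kappa^2$. Their least-squares solution is
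\begin{equation*}
x'=x_\star-\frac1{n-\tb}H_{\tb+1}^{-1}\sum\nolimits_{s=1}^{\tb}\xi_s,
\qquad\text{so}\qquad
\E\bigl[\mathbf 1_{\mathcal E}\norm{x'-x_\star}_H^2\bigr]\lesssim\frac{\kappa^2\tb\sigma^2}{n^2}
\end{equation*}
by \eqref{eq:weights}.
The parameter $\nu^2$ of the remaining problem is at most $C(\sigma^2+\norm{x'-x_\star}_H^2+\kappa^{-2}\norm{u_{\tb+1}}^2)$.
Apply Proposition~\ref{prop:general} conditionally on the burn-in:
\begin{equation*}
\E\bigl[\mathbf 1_{\mathcal E}\norm{\hat x-x_\star}_H^2\bigr]\lesssim\frac{\kappa^4\log n}{n^2}(\sigma^2+\gamma\nu^2)+\frac{\kappa^2\tb\sigma^2}{n^2}.
\end{equation*}
The bounds \eqref{eq:crude} still hold with burn-in, so the complement of $\mathcal E$ contributes $\order(n^{-14}\gamma\nu^2)$.
Multiply by $n$, and use $n\sigma^2\le\norm{b-Ax_\star}^2$ and $n\nu^2\le\norm{b-Ax_\star}^2+\norm{A(x_0-x_\star)}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:multi}]
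Write $\rho=\kappa^2/n$.

First, two passes reduce the mean square error of any estimate $x$ by the factor $C\rho^2\log n$.
Use one pass to compute $c=A^\top(b-Ax)/n=Hv$, where $v=x_\star-x$.
In the other pass, apply SPARK to \eqref{eq:general} with $c_i=c$ for all $i$, a zero initial estimate, and a new random order.
For this system, the solution is $v$ and
\begin{equation*}
\nu^2=\frac1n\sum\nolimits_i\norm{(H-a_ia_i^\top)v}^2+\kappa^{-2}\norm v^2\le2\norm v_H^2 .
\end{equation*}
Proposition~\ref{prop:general} shows that the output $\hat v$ satisfies
\begin{equation}\label{eq:refine}
\E\norm{\hat v-v}_H^2\lesssim\rho^2\log(n)\,\norm v_H^2,
\end{equation}
and $x+\hat v$ is the improved estimate.
Together with Theorem~\ref{thm:main}, this settles all odd $p$, and it reduces all even $p$ to the case $p=2$.

For $p=2$, run SPARK on the least-squares problem during the first pass.
Call its output $x'$, and keep the final values of $z$ and $g$.
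Let $\set J$ be the set of rows read during $\set I_4$, and let $H_{\set J}=H_{n-N+1}$ be their average Gram matrix.
In the second pass, read the rows outside $\set J$ first, and form
\begin{equation*}
c=\frac1n\Bigl[g+\sum\nolimits_{i\notin\set J}(b_i-a_i^\top x')\,a_i\Bigr]=H(x_\star-x')+\frac NnH_{\set J}(x'-z).
\end{equation*}
Then read $\set J$ in a new random order, and apply SPARK with $c_i=c$ and a zero initial estimate.
This produces an approximation $\hat v$ to $v=H_{\set J}^{-1}c$.
Return $\hat x=x'+\hat v-(N/n)(x'-z)$.

By Lemma~\ref{lem:unread}, the event $\mathcal E=\{\norm{H^{-1/2}H_{\set J}H^{-1/2}-I}\le\delta_n\}$ has probability at least $1-n^{-20}$. On this event,
\begin{equation*}
\hat x-x_\star=(\hat v-v)+(H_{\set J}^{-1}H-I)(x_\star-x'),
\end{equation*}
and the second term has $H$-norm at most $2\delta_n\norm{x'-x_\star}_H$.
With $\nu$ now referring to the original problem, Proposition~\ref{prop:general} and \eqref{eq:anchor} give
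\begin{equation*}
\E\norm{x'-x_\star}_H^2\lesssim\rho^2\log(n)\,\nu^2\qquad\text{and}\qquad\E\bigl[\mathbf 1_{\mathcal E}\norm v_H^2\bigr]\lesssim\rho\nu^2 .
\end{equation*}
Apply \eqref{eq:refine} to the rows in $\set J$, conditionally on the first pass, to obtain
\begin{equation*}
\E\bigl[\mathbf 1_{\mathcal E}\norm{\hat x-x_\star}_H^2\bigr]\lesssim\rho^3\log^2(n)\,\nu^2 .
\end{equation*}
Finally, the argument for \eqref{eq:crude} gives $\norm c\lesssim n^3\nu$ and $\norm{\hat v}\lesssim n^3\norm c$ for every row order.
The complement of $\mathcal E$ therefore contributes $\order(n^{-8}\nu^2)$.
Multiplying by $n$ and using $n\nu^2\le\norm{b-Ax_0}^2$ proves the case $p=2$.
\end{proof}

\end{document}
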